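# Optimal piecewise linear approximation with convex pieces is ∃ℝ-complete and has no mixed integer linear formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the fitting of a data set by a continuous piecewise linear (CPWL) function with a prescribed number of convex pieces. Exact mixed-integer linear programming (MILP) formulations are known for one-dimensional data. We show that they cannot be extended to any higher dimension. In dimension two, the problem is complete for the existential theory of the reals, whether one counts convex polygons, triangles, or the affine domains of a difference-of-convex (DC) representation. Optimal fits of rational data can require any prescribed algebraic number. From dimension three on, both obstructions persist for data in general position, even when the error may exceed the optimum by an exponential factor. In particular, there are data sets on which every fit with rational coefficients and the prescribed number of pieces is arbitrarily worse than the optimum.

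## 1 Introduction

A CPWL function enters a MILP model as a disjunction over convex polytopes on which it is affine [VAN10]. The number of these convex pieces governs the size of the model. One therefore seeks the fewest pieces for a given error, or the smallest error for a given number of pieces.

For one-dimensional data, the fitting problem is nonlinear at first sight because the breakpoints are unknown. Nevertheless, [RK20] and [KM20] found exact MILP formulations. For two-dimensional data, existing methods restrict the partition [TV12] or refine it heuristically [RK15]. The recent work [DNL26] reports that no exact method is known for the related corridor fitting problem with general bivariate functions.

In general dimensions, [KL21] introduced a MILP based on the DC representation $f=f^+-f^-$, and Ploussard, Li and Pavičević [PLP25] proposed ways to tighten it. This MILP bounds the numbers of pieces of $f^+$ and $f^-$. Appendix A of [PLP25] also gives an objective for the number of pieces of $f$, but it only counts pieces that contain a data point. The other pieces must still be modeled when $f$ is used. This raises the question of whether any MILP can control the true number of pieces.

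Complexity theory has not answered this question. Minimizing the number of triangles in dimension two is NP-hard [AS98], which is compatible with a compact MILP. That problem is sometimes quoted as NP-complete [BBV15], but we know of no proof of membership in NP.

The relevant class is ∃ℝ, which consists of the problems reducible to the real solvability of polynomial systems. It contains NP and is believed to be larger. The closest result is [BHJ+23]: training a two-layer ReLU network with two outputs is ∃ℝ-complete, whereas the problem with one output is in NP. Covering a polygon with few convex polygons is also ∃ℝ-complete [Abr21]. Algebraic numbers of degree two arise when several univariate fits share a breakpoint [ND26].

This paper makes three contributions. First, we prove that fitting scalar data in dimension two is ∃ℝ-complete for three natural ways of counting pieces (Theorem 1). Second, we prove that in every dimension $d\ge3$ it is ∃ℝ-hard even to approximate the optimal error within an exponential factor (Theorem 2). Third, we deduce, without any complexity assumption, that rational MILP formulations of any size fail on some data sets (Corollary 2).

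Some ingredients are borrowed. Obtaining inversion from shared breakpoints is an idea of [BHJ+23], and confining variables to a tiny range is used in [MS21]. Section 5 uses von Staudt's constructions, as do the universality theorems of [Mnë88, RG96] and the nonrational polyhedral surfaces surveyed in [Zie08]. In those results the incidences are prescribed. Here they must be forced by data and a bound on the number of pieces.

Section 2 gives the background. Section 3 shows how data force incidences. Sections 4 and 5 treat $d=2$ and $d\ge3$. Section 6 derives the consequences for MILP formulations, and Section 7 concludes.

## 2 Background

The dimension $d$ is fixed. A data set is a family $S=(x_i,z_i)_{i=1,\dots,N}$ in $\mathbb Q^d\times\mathbb Q$ with distinct $x_i$ whose convex hull $D$ has dimension $d$. The error of $f:D\to\mathbb R$ is $\max_i|f(x_i)-z_i|$. Points are in general position if any $d+1$ of them are affinely independent.

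**Definition 1.** A function $f$ *has $R$ convex pieces* if its domain is the union of at most $R$ convex $d$-polytopes $C_c$ with disjoint interiors, and $f$ equals an affine function $m_c$ on each $C_c$. Such a function is continuous. We write $\mathbb Q(f)$ for the field generated by the coefficients of the $m_c$.

**Definition 2.** Given $S$, a rational $\varepsilon$, and $R$ in unary, the problem $\mathrm{FIT}_d$ asks whether some function on $D$ with $R$ convex pieces has error at most $\varepsilon$. We consider two variants for $d=2$.

- In $\mathrm{FIT}_2^{\triangle}$, the pieces must form an edge-to-edge triangulation of $D$.
- In $\mathrm{FIT}_2^{DC}$, they must be the full-dimensional sets $D_j^+\cap D_k^-$. Here $f=f^+-f^-$, each $f^\pm$ is a maximum of affine functions, and $D_j^+,D_k^-$ are their affine domains.

**Fact 1** ([AAM22]). It is ∃ℝ-complete to decide whether a system of equations of the forms $s=1$, $s+s'=s''$ and $ss'=1$ has a solution with all variables in $[1/2,2]$.

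**Fact 2** ([EHM20]). A problem is in ∃ℝ if its positive instances have real certificates that can be verified in polynomial time on a real RAM.

**Definition 3.** A *spherical system* $\Phi$ is a finite system of equations $q_k(s)=0$ in $s\in\mathbb R^n$, of degree at most two and with integer coefficients, that includes the equation $\sum_i s_i^2=1$.

**Lemma 1.** *Deciding the solvability of spherical systems is ∃ℝ-hard. For every real algebraic number $\alpha$, there is a solvable spherical system each of whose solutions generates a field containing $\alpha$.*

*Proof of Lemma 1.* A bound $l\le s\le u$ can be written as $(s-l)(u-s)=r^2$ with a new variable $r$. For the first claim, apply this to Fact 1. For the second, introduce variables for the powers of $\alpha$, and impose its minimal polynomial and a rational isolating interval. In both cases the solutions lie in a ball of known radius. Rescale it into the unit ball, and add a slack variable to obtain the sphere equation. ∎

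We use two conventions. A *small* parameter is a positive rational below a threshold that depends on the objects already built. Apart from absolute constants, these thresholds come from distances, volumes and determinants in fixed dimension. They can therefore be taken to be $2^{-p(L)}$, where $p$ is a polynomial and $L$ is the encoding length of those objects. Large parameters and the constants in $O(\cdot)$ are likewise at most $2^{p(L)}$.

A *generic* choice avoids the zeros of polynomially many nonzero polynomials of bounded degree. It can be made one coordinate at a time on a fine rational grid. Each construction has a bounded number of rounds of such choices, so it runs in polynomial time.

## 3 Forcing incidences with data

**Definition 4.** A *template* is a function $f_0$ on a box $\Omega$ with exactly $R$ rational convex pieces $K_c$, called *cells*, and rational affine functions $\ell_c$. We require $\ell_c\ne\ell_e$ whenever two distinct cells $K_c,K_e$ intersect.

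A function on a convex subset of $\Omega$ is *$\theta$-close* to $f_0$ if it has exactly $R$ pieces, numbered so that $C_c$ is within Hausdorff distance $\theta$ of $K_c$ and the coefficients of $m_c-\ell_c$ are at most $\theta$ in absolute value.

By convexity, $C_c$ then contains every point of $K_c$ at distance more than $\theta$ from the boundary of $K_c$.

**Lemma 2.** *Given a template and a rational $\theta>0$, one can compute in polynomial time a number $\varepsilon_0>0$ and a set $X$ of interior points of cells, in general position, with the following property. Suppose that $f$ has $R$ convex pieces on a convex domain between $X$ and $\Omega$, and that $|f-f_0|\le\varepsilon_0$ on $X$. Then $f$ is $\theta$-close to $f_0$, and each $C_c$ contains $d+1$ points of $X\cap K_c$.*

*Proof of Lemma 2.* Let $\eta\le\theta$ be small. In the interior of each $K_c$, choose a generic set $X_c$ of at least $dR+1$ points, including one within $\eta$ of each vertex.

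Consider a subset $A\subset X_c$ of size $d+1$ and a point $q\in X_e$ with $e\ne c$. The interior of $\operatorname{conv}(A\cup\{q\})$ contains a boundary point of $K_c$. It therefore meets the interior of another cell that intersects $K_c$. Choose a generic point $b(A,q)$ in both interiors, so that $f_0\ne\ell_c$ at this point. Let $X$ consist of the sets $X_c$ and all the points $b(A,q)$.

By the pigeonhole principle, some piece of $f$ contains a subset $A\subset X_c$ of size $d+1$. Call this piece $C_c$. Then $m_c-\ell_c=O(\varepsilon_0)$. For small $\varepsilon_0$, the piece $C_c$ contains no point $b(A,q)$. By convexity it contains no point of $X_e$ for $e\ne c$. Thus $C_1,\dots,C_R$ are distinct, they are all the pieces, and $C_c\supset\operatorname{conv}X_c$.

It remains to show that no point of $C_c$ is farther than $\theta$ from $K_c$. The set $\operatorname{conv}X_c$ contains a ball whose radius does not depend on $\eta$. Shrinking this ball toward such a distant point would give a ball in $C_c\setminus K_c$, again of radius independent of $\eta$. The sets $\operatorname{conv}X_e$ cover $\Omega$ up to volume $O(\eta)$. For small $\eta$, the new ball would therefore meet the interior of another piece, which is impossible. ∎

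A vertex shared by many cells can usually split under a small perturbation. The following condition prevents this.

**Definition 5.** Let $H$ be a two-dimensional plane through an interior point $v$ of $\Omega$. Let $K_1,\dots,K_k$, with $k\ge4$, be the cells containing $v$. We say that $v$ is *locked in $H$* if the following hold.

1. The plane $H$ meets the interior of each of these cells. Near $v$, they divide $H$ into sectors with apex $v$ and angles less than $\pi$, in this cyclic order.
2. Consecutive functions $\ell_c,\ell_{c+1}$ differ on $H$.
3. For nonconsecutive $c,e$, the function $\ell_c-\ell_e$ has the same strict sign at some $p\in K_c\cap H$ and some $q\in K_e\cap H$.

Condition 3 holds in particular when $\ell_c-\ell_e$ changes sign on one of the two sectors.

**Lemma 3.** *Let $v$ be locked in $H$, and let $f$ be $\theta$-close to $f_0$ with $\theta$ small. Then $C_1,\dots,C_k$ have a common point in $H$ near $v$, and consecutive pieces share a segment of $H$.*

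*Proof of Lemma 3.* We work in $H$. Take an open disc $B$ around $v$ that lies in the domain of $f$ and meets no other piece. Its radius can be chosen independently of $\theta$.

Suppose that two nonconsecutive pieces share a segment. On it, $m_c=m_e$. We may take the points $p,q$ of condition 3 in the interiors of their cells. Then $p\in C_c$, $q\in C_e$, and both lie strictly on the same side of the line $m_c=m_e$. The triangles joining the segment to $p$ and to $q$ overlap in an open subset of $H$. This forces $m_c=m_e$ on $H$, a contradiction. Hence nonconsecutive pieces share at most one point of $H$.

Let $L_c$ be the line $m_c=m_{c+1}$ in $H$. The lines $L_{c-1}$ and $L_c$ cross at a point $v_c$ near $v$. Every boundary point of $C_c\cap H$ in $B$ belongs to another piece. All but finitely many of these points therefore lie on $L_{c-1}\cup L_c$, and by closure they all do. So each of the four open sectors that these lines cut from $B$ lies inside or outside $C_c$. By closeness, exactly one lies inside.

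Consider the side of this sector on $L_c$. It meets $C_{c-1}$ and each nonconsecutive piece in at most one point, so it is contained in $C_{c+1}$. Symmetrically, the side of the sector of $C_{c+1}$ on $L_c$ is contained in $C_c$. The two sides coincide, and $v_c=v_{c+1}$. ∎

## 4 Two-dimensional data sets

The template of this section is a saddle over a square grid. Variables are stored in the positions of its vertical creases, and each row imposes an equation.

### 4.1 Rewriting the system

Let $G(w)=w/(1-w)$. We use equations
$$\sum_{v=1}^V\gamma_vF_v(w_v)=\gamma_0,\tag{1}$$
where each $F_v$ is the identity or $G$. This choice may depend on the equation.

**Lemma 4.** *From a spherical system $\Phi$ one can compute in polynomial time a system $\Psi_\delta$ of equations (1), in which the parameter $\delta>0$ occurs only as a right-hand side. Each solution of $\Psi_\delta$ gives a solution of $\Phi$ by rational operations. If $\Phi$ is solvable and $\delta$ is small, then $\Psi_\delta$ has a solution of size $O(\delta)$.*

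*Proof of Lemma 4.* Take variables $b_0,\dots,b_n$ and impose $b_0=\delta$. For $0\le i\le j\le n$, add three variables with the equations
$$g_{ij}=b_i+b_j,\qquad g'_{ij}=-g_{ij},\qquad G(g_{ij})+G(g'_{ij})=2G(r_{ij}).$$
Since $G(g)+G(-g)=2G(g^2)$ and $G$ is injective, these say that $r_{ij}=(b_i+b_j)^2$. Hence $b_ib_j=r_{ij}/2-(r_{ii}+r_{jj})/8$. Each equation $b_0^2\,q_k(b_1/b_0,\dots,b_n/b_0)=0$ is therefore linear in the $r_{ij}$, and we add it to the system. Solutions correspond through $b_i=\delta s_i$. ∎

### 4.2 Encoding the equations in a grid

The grid has $I=4V+2$ columns: one at each end, and a *block* of four for each variable of $\Psi_\delta$. It has $J$ rows: two *control rows*, and one row for each equation. Its cells are $K_{ij}=[i-1,i]\times[j-1,j]$.

A *layout* consists of shifts $X_1,\dots,X_{I-1}$ and univariate affine functions $p_{ij}$ satisfying
$$p_{ij}(i+X_i)=p_{i+1,j}(i+X_i)+X_i\qquad(1\le i<I,\ 1\le j\le J).\tag{2}$$
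A *hinge* of height $c$ at abscissa $x_0$ in $K_{ij}$ is the condition $p_{ij}(x_0)=c$. To *fix a cell at $c$* is to give it two hinges of height $c$, at relative positions $1/3$ and $2/3$. This forces $p_{ij}\equiv c$.

In each control row, fix at $0$ the two end cells and the two outer cells of each block. Give the two inner cells of each block a hinge of height $0$ at distance $h$ from the center of the block. Take $h=1/2$ in one control row and $h=1/3$ in the other.

For the row of an equation (1), let $\tau>0$ be a parameter and set
$$(k_v,c_v)=\begin{cases}(1/2,\ \tau\gamma_v/2)&\text{if $F_v$ is the identity,}\\(2/3,\ \tau\gamma_v/6)&\text{if }F_v=G.\end{cases}$$
Place the following hinges in this row.

- Fix the first cell at $0$ and the last cell at $\tau\gamma_0+\sum_vc_v/(1-k_v)$.
- Give each inner cell of block $v$ a hinge of height $0$ at its midpoint.
- Give each outer cell of block $v$ a hinge at distance $k_v$ from the adjacent end of the block. Its height is $0$ on the left and $c_v$ on the right.

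**Lemma 5.** *A layout with small shifts that satisfies all hinges gives a solution of $\Psi_\delta$ by rational operations. Conversely, each small solution $w$ of $\Psi_\delta$ gives a layout that satisfies all hinges and whose shifts and coefficients are $O(|w|+\tau)$.*

*Proof of Lemma 5.* By (2) in a control row, the shifts at the ends of all blocks vanish. Now center the coordinates in one block. Write its inner breakpoints as $-1+X_1$, $X_2$, $1+X_3$, and its functions in a given row as $p_1,\dots,p_4$.

In a control row, $p_1=p_4=0$, $p_2=\alpha(x+h)$ and $p_3=\beta(x-h)$. Equation (2) reads
$$\alpha=\frac{X_1}{1-h-X_1},\qquad\beta=\frac{X_3}{1-h+X_3},\qquad h(\alpha+\beta)=X_2(1+\beta-\alpha).$$
It follows that $X_2=\lambda_h(X_1+X_3)$, where
$$\lambda_h=\frac{h(1-h)}{(1-h-X_1)(1-h+X_3)(1+\beta-\alpha)}.$$
For small shifts, $\lambda_{1/2}$ is near $1$ and $\lambda_{1/3}$ is near $1/2$. The two control rows can therefore be satisfied exactly when $X_2=0$ and $X_3=-X_1$. Write $Y=X_3$.

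In an equation row, put $u'=p_1(-2)$ and $u=p_4(2)$, and drop the index $v$. The hinges give
$$p_1(-x)=u'\,\frac{x-2+k}{k},\qquad p_4(x)=c+(u-c)\,\frac{x-2+k}{k}.$$
Equation (2) at the center says $p_2(-x)=p_3(x)$. At the two other breakpoints it says
$$p_2(-1-Y)=p_1(-1-Y)+Y,\qquad p_3(1+Y)=p_4(1+Y)+Y.$$
Hence $p_2,p_3$ exist exactly when $p_1(-1-Y)=p_4(1+Y)$, that is, when
$$u-u'=c\,\frac{1-Y}{1-k-Y}.\tag{3}$$

Set $w=Y/(1-2Y)$, so that $G(w)=Y/(1-3Y)$. The fraction in (3) equals $2+2w$ for $k=1/2$ and $3+6G(w)$ for $k=2/3$. Across block $v$, the value of $p$ thus increases by $c_v/(1-k_v)+\tau\gamma_vF_v(w_v)$. Summing over the blocks, the two end cells are matched exactly when (1) holds.

For the converse, put $Y=w/(1+2w)$ in each block and define the functions by the same formulas. ∎

### 4.3 Building the data set

**Theorem 1.** *From a spherical system $\Phi$ one can compute in polynomial time a two-dimensional data set $S$, a rational $\varepsilon>0$ and an integer $R$ such that the following are equivalent:*

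- *(a) $\Phi$ has a real solution;*
- *(b) $(S,\varepsilon,R)$ is a positive instance of $\mathrm{FIT}_2$;*
- *(c) $(S,\varepsilon,R)$ is a positive instance of $\mathrm{FIT}_2^{DC}$;*
- *(d) $(S,\varepsilon,2R)$ is a positive instance of $\mathrm{FIT}_2^{\triangle}$.*

*Moreover, if $f$ witnesses (b), (c) or (d), then $\Phi$ has a solution with coordinates in $\mathbb Q(f)$.*

*Proof of Theorem 1.* Let $R=IJ$ and $a_i(x)=(i-1)x-i(i-1)/2$, so that $a_{i+1}(x)-a_i(x)=x-i$. The template on $\Omega=[0,I]\times[0,J]$ has the pairwise distinct functions
$$\ell_{ij}(x,y)=a_i(x)-a_j(y).$$
Translate an interior grid vertex to the origin and subtract a common affine function. The four functions around it are then $0,\ x,\ x-y,\ -y$ in cyclic order. The two opposite differences are $x-y$ and $x+y$, and each changes sign on the corresponding quadrants. So every interior grid vertex is locked.

Choose $\theta$ small and let $\mu$ be a small absolute constant. Give the value $f_0$ to the following data points.

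- The set $X$ of Lemma 2 and the four corners of $\Omega$.
- A family of *clusters*, each consisting of $4R+1$ generic points inside one cell, such that every disc of radius $\mu$ in $\Omega$ contains a cluster.

Next choose $\varepsilon\le\varepsilon_0$ small, and then choose $\delta$ and $\tau$ small relative to $\varepsilon$.

For each hinge $(x_0,c)$ in $K_{ij}$, add two triples of points on the line $x=x_0$. Their ordinates are $j-1+\{0.10,0.15,0.20\}$ and $j-1+\{0.80,0.85,0.90\}$. In each triple, use the values $f_0+c+\varepsilon$, $f_0+c-\varepsilon$, $f_0+c+\varepsilon$, in this order.

If an affine function $m$ fits a triple within $\varepsilon$, then $m-\ell_{ij}-c$ is nonnegative at the two outer points and nonpositive between them. Therefore
$$m=\ell_{ij}+c\quad\text{on the line }x=x_0.\tag{4}$$

*(a) implies (c) and (d).* Take the layout given by Lemmas 4 and 5. Let $\varphi_j(x)$ equal $a_i(x)+p_{ij}(x)$ between the breakpoints $i-1+X_{i-1}$ and $i+X_i$, where $X_0=X_I=0$. By (2), $\varphi_j$ is continuous. Define
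$$f(x,y)=\min_j\big(\varphi_j(x)-a_j(y)\big).$$
Rows $j$ and $j+1$ meet along the curve $y=j+\varphi_{j+1}(x)-\varphi_j(x)$. Thus $f$ is affine on $R$ trapezoids that meet edge to edge and are close to the cells. Each data point stays in the trapezoid of its cell. The error is $\varepsilon$ at the hinge points and $O(\delta+\tau)\le\varepsilon$ elsewhere. Cutting each trapezoid along a diagonal gives (d).

For (c), put $f^+=2\sum_{i=1}^{I-1}\max(0,x-i-X_i)$. The slope jumps of $\varphi_j$ are close to $1$, so
$$f^-=f^+-f=\max_j\big(f^+-\varphi_j(x)+a_j(y)\big)$$
is convex. Both $f^+$ and $f^-$ are affine on each trapezoid. Their domains therefore have at most $R$ full-dimensional intersections.

*(c) implies (b)* by definition.

*(b) implies (a).* By Lemma 2, $f$ is $\theta$-close to the template, so $C_{ij}$ contains the hinge points of $K_{ij}$. Every cell has a hinge. By (4), the function $p_{ij}=m_{ij}-\ell_{ij}$ depends only on $x$ and satisfies its hinges. In particular, $m_{ij}=m_{i+1,j}$ holds exactly on one vertical line.

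By Lemma 3, the lines for rows $j$ and $j+1$ have a common point. They are therefore the same line $x=i+X_i$. This gives (2) with small shifts in $\mathbb Q(f)$. Lemmas 5 and 4 then give a solution of $\Phi$ in $\mathbb Q(f)$.

*(d) implies (b), with the same $f$.* Each cluster in a cell $K_c$ has three points in one triangle. The function on that triangle is $\ell_c+O(\varepsilon)$, and we say that the triangle has type $c$. For small $\varepsilon$, no triangle has two types. By genericity, no triangle of type $c$ contains a cluster point of another cell. Hence the triangles of type $c$ meet every $\mu$-disc in $K_c$, and none of them contains a $\mu$-disc disjoint from $K_c$.

We claim that if there are at most two such triangles, then there are exactly two, and their vertices are within $1/100$ of those of the two halves of $K_c$ cut by a diagonal. Otherwise, take counterexamples with $\mu\to0$ and pass to local Hausdorff limits. We obtain at most two closed convex sets that cover the unit square and have no interior point outside it.

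A limit with nonempty interior lies in the square. It is then a Hausdorff limit of triangles, hence a triangle of area at most $1/2$. So there are two limits, both of area $1/2$, and they tile the square. They must be its two halves, which proves the claim.

Since there are at most $2R$ triangles, every cell has exactly two of its type, and there are no others. These two are the only triangles near the center of the cell. They therefore share an edge near a diagonal and form a convex quadrilateral. Each contains one triple of a hinge. By (4), their functions agree on the hinge line. They also agree on the common edge, which is not vertical, so they are equal. Thus $f$ has $R$ convex pieces. ∎

## 5 Data sets in three or more dimensions

The hinges of Section 4 rely on collinear points and on the exact value of $\varepsilon$. In dimension three, locked points alone can carry all the equations.

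### 5.1 Encoding the system by pencils

Let $\omega=(t,b_1,\dots,b_n)$, and consider the equations
$$Q_k(\omega):=t^4q_k(b/t^2)=0.\tag{5}$$
A solution with $t\ne0$ gives the solution $b/t^2$ of $\Phi$. Write $Q_k=Q_k^+-Q_k^-$ with nonnegative coefficients. These polynomials can be computed from $\omega$ by polynomially many additions and multiplications. All intermediate results have degree at most four and vanish at $\omega=0$.

We perform this computation in the projective plane. Start with $O=(0,0)$, $U=(1,0)$, the input points $(t,0)$ and $(b_i,0)$, and the points at infinity $E_1,E_2,E_3$ in the directions $(1,0),(0,1),(1,-1)$. The two starting lines are the horizontal axis and the line at infinity. The constructions are as follows.

- Projection from $E_3$ exchanges $(a,0)$ and $(0,a)$.
- The lines joining $(a,0)$ to $E_2$ and $(0,a')$ to $E_1$ meet at $(a,a')$. Projecting this point from $E_3$ gives $(a+a',0)$.
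- The line through $O$ and $(1,a')$ meets the vertical through $(a,0)$ at $(a,aa')$. Projecting this point from $E_1$ gives $(0,aa')$.

Each step joins two points or intersects two lines, and these are distinct even at $\omega=0$. We regard the constructed objects as different symbols even when their positions coincide. We record all starting incidences and all incidences used in a step. We also record the *closing incidences*: the point $(Q_k^+,0)$ lies on the vertical through $(Q_k^-,0)$. These hold exactly when (5) holds, in particular at $\omega=0$.

Identify the point with homogeneous coordinates $(p_1:p_2:p_0)$ with the function
$$(x_1,x_2,x_3)\mapsto\frac{p_1x_1+p_2x_2}{p_0+p_1+2p_2}.$$
For small $\omega$, every constructed point is near $O$, $U$ or some $E_i$, so the denominator is nonzero. Each line becomes a *pencil*, meaning a line in the four-dimensional space of affine functions on $\mathbb R^3$.

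For each point $P$, add the two auxiliary pencils $P^\pm=P+\mathbb R(1\mp x_3)$. Let $\mathcal G$ be the graph whose vertices are all the pencils. It has an edge $P^+P^-$ for each point $P$, and edges $P^+L$ and $P^-L$ for each recorded incidence of $P$ with a line $L$. Each of these edges $e$ has the *label* $\ell_e(\omega)=P$.

Write the pencil $u$ as $\ell_u(\omega)+\mathbb R\,n_u(\omega)$, with coefficients rational in $\omega$. We omit $\omega$ when it is zero. When (5) holds, the label of every edge lies on both of its pencils.

**Lemma 6.** *Suppose that each vertex $u$ of $\mathcal G$ is assigned a pencil close to $\ell_u+\mathbb Rn_u$. Suppose that the two pencils of each edge $e$ share a function $m_e$ close to $\ell_e$. Then (5) has a solution $(t',b')$ in the field generated by the coefficients of the $m_e$. For every small $\omega=(t,b)$, it satisfies*
$$|t'-t|=O\big(\max_e\|m_e-\ell_e(\omega)\|\big).$$

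*Proof of Lemma 6.* Let $P'$ be the function on the edge $P^+P^-$. For a recorded incidence $(P,L)$, the functions on $P^+L$ and $P^-L$ have the form $P'+\alpha n'_+$ and $P'+\beta n'_-$, where $n'_\pm$ are the directions of the assigned auxiliary pencils. Their difference is a multiple of the direction $n'_L$. These three directions are close to $1-x_3$, $1+x_3$ and a nonzero linear form in $x_1,x_2$, so they are independent. Hence $\alpha=\beta=0$, and $P'$ lies on the pencil assigned to $L$.

All recorded incidences therefore hold. The two starting pencils meet at $E_1'$ and span a plane. By closeness, every step of the construction still involves distinct objects. By induction, all points $P'$ and all pencils assigned to lines lie in this plane.

Apply the projective map sending $O',U',E_2',E_3'$ to $O,U,E_2,E_3$. The input points go to points $(t',0)$ and $(b_i',0)$, and the remaining objects go to those constructed from these inputs. The closing incidences give (5). Each input coordinate is a cross-ratio with $O',U',E_1'$, which can be computed from the coefficients of $x_1$. For $O,U,E_1$ and an input point, these coefficients are near $0,\ 1/2,\ 1$ and $0$. There the cross-ratio is a rational function with nonvanishing denominator, which proves the remaining claims. ∎

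### 5.2 Building the template

We will represent each pencil by a plane facet, and each edge by a thin cell that rests on two such facets.

In model coordinates $(\xi,\eta,\zeta)$, consider the following vectors of the $(\xi,\eta)$-plane:
$$r_0=(1,0),\quad r_1=(1,1),\quad r_2=(0,1),\quad r_3=(-1,0),\quad r_4=(1,-1).$$
Let $\Sigma_i$ be the sector between $r_i$ and $r_{i+1}$, with indices modulo five. On these sectors take
$$\psi_0=0,\quad\psi_1=3\eta-3\xi,\quad\psi_2=3\eta-2\xi,\quad\psi_3=2\eta-2\xi,\quad\psi_4=4\eta.$$
Consecutive functions are distinct and agree on their common ray. The five nonconsecutive pairs satisfy condition 3 of Definition 5:

- $\psi_2-\psi_0$ changes sign on $\Sigma_0$;
- $\psi_3-\psi_0$ and $\psi_1-\psi_3$ change sign on $\Sigma_3$;
- $\psi_2-\psi_4$ changes sign on $\Sigma_2$;
- $\psi_1-\psi_4$ is negative at both $r_1\in\Sigma_1$ and $r_0\in\Sigma_4$.

So the origin of this model is locked.

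**Charts.** Let $\Pi_u$ be the plane $n_u=0$ in $\mathbb R^3$. For an auxiliary pencil it is $x_3=\pm1$. For the other pencils it contains the $x_3$-axis. Choose a point $(o_1,o_2,0)$ outside all these planes, and fix the signs of the $n_u$ so that they are positive there.

Choose distinct sites $y_u\in\Pi_u$, near $(o_1,o_2,\pm1)$ for the auxiliary pencils and near the origin for the others. For every edge $uv$, we then have $n_u(y_v)>0$ and $n_v(y_u)>0$.

A *chart* at $u$ is an invertible affine map $T_u$ from the model to $\mathbb R^3$ that sends $\{\eta=0\}$ onto $\Pi_u$. We also regard $\xi,\eta,\zeta$ as functions on $\mathbb R^3$ through this chart. Its *axis* is the image of $\{(0,0)\}\times[0,\deg u+1]$. The *port* of the $j$-th edge at $u$ is $T_u(0,0,j)$. We choose the charts so that the following hold.

1. The axes are disjoint. Whenever $u$ and $v$ are adjacent, the axis of $v$ lies in the interior of the wedge $T_u(\Sigma_0\times\mathbb R)$.
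2. The segments joining the two ports of each edge are pairwise disjoint. Each avoids the axes of all vertices other than its two ends.

For property 1, center the chart at $y_u$ and take $\eta=n_u$. Take $\xi$ to be a small perturbation of $2n_u$, so that $0<\eta<\xi$ at all neighboring sites. Then scale $\zeta$ to make the axis short.

Property 2 follows from a small generic perturbation and this observation. Take four model points, each assigned to a vertex. Suppose that the points assigned to the same vertex are affinely independent, and that the planes of these vertices are not all equal. Then the four images are generically not coplanar. Indeed, if singular maps $T_u$ are allowed, the points can be sent to arbitrary points of their respective planes. So the coplanarity determinant is not the zero polynomial.

**Special cells.** Let $\kappa$ be small and $\Delta_i=\operatorname{conv}(0,\kappa r_i,\kappa r_{i+1})$. We use three kinds of cells.

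- Each vertex $u$ has three *spine cells* $T_u(\Delta_i\times[0,\deg u+1])$, for $i=2,3,4$.
- The $j$-th edge $e$ at $u$ has a *side cell* $T_u(\Delta_1\times[j-\kappa,j+\kappa])$. We call $F_{u,e}=T_u(\Delta_0\times[j-\kappa,j+\kappa])$ its *foot* at $u$.
- Each edge $e=uv$ has a *rod* $\operatorname{conv}(F_{u,e}\cup F_{v,e})$.

By property 1, the rod lies in the wedge at $u$ and meets its boundary only in two facets of $F_{u,e}$. By properties 1 and 2, the special cells have disjoint interiors. Two of them intersect only if both are among the five cells around some port.

Perturb the charts once more. By the observation above, we may assume that no four coplanar vertices of a rod come from both feet. Thus every facet of a rod is a triangle or lies in one foot.

Since $\ell_e$ lies on the pencil $u$, we have $\ell_e=\ell_u+\sigma_{u,e}\eta$ for some number $\sigma_{u,e}$. For a large $\Lambda$, assign the functions
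$$\ell_e\ \text{ to the rod},\qquad\ell_u+\Lambda\psi_1+\sigma_{u,e}\xi\ \text{ to the side cell},\qquad\ell_u+\Lambda\psi_i\ \text{ to spine cell }i.\tag{6}$$
They agree on common boundaries. After subtracting $\ell_u$ and dividing by $\Lambda$, they are close to $\psi_0,\dots,\psi_4$. Hence each point $T_u(0,0,\zeta_0)$ with $|\zeta_0-j|<\kappa$ is locked in the plane $\zeta=\zeta_0$.

**Remaining cells.** Let $\Omega$ be a box containing the special cells in its interior. Cut it by all their facet planes and take the barycentric subdivision. Split each tetrahedron outside the special cells into four at its centroid. The resulting tetrahedra are the remaining cells.

At a vertex that lies in a special cell, use the value (6). Use generic values at the new centroids and zero at all other vertices. Interpolate linearly on each remaining cell. By genericity, its function differs from that of every other cell. We have obtained a template $f_0$. Let $R$ be its number of cells.

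**Lemma 7.** *If $f$ is $\theta$-close to $f_0$ with $\theta$ small, then its functions $m_e$ on the rods satisfy the hypothesis of Lemma 6.*

*Proof of Lemma 7.* Fix a vertex $u$. Let $C_2,C_3,C_4$ be the pieces corresponding to its spine cells, with functions $m_2,m_3,m_4$. The set $Z=\{m_2=m_3=m_4\}$ is a line, because $\psi_2-\psi_3$ and $\psi_3-\psi_4$ are independent.

Let $e$ be the $j$-th edge at $u$. Apply Lemma 3 in the planes $\zeta=j$ and $\zeta=j+\kappa/2$. The five pieces around the port share two points, which lie on $Z$. The pieces $C_e$ and $C_4$ share a segment in each of the two planes, so their intersection is two-dimensional. As their interiors are disjoint, $\{m_e=m_4\}$ is a facet plane of $C_4$, and it contains $Z$. The same holds for $\{m_3=m_4\}$.

The segment $Z\cap C_4$ lies in at most two facets of $C_4$. The plane $\{m_3=m_4\}$ is close to $\{\xi+\eta=0\}$, whereas each plane $\{m_e=m_4\}$ is close to $\{\eta=0\}$. Therefore the latter planes coincide for all edges $e$ at $u$.

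This says that the functions $m_e-m_4$ are proportional. So all these $m_e$ lie on one pencil through $m_4$. It is close to the pencil $u$, because $m_e$ and $m_4$ are close to its distinct points $\ell_e$ and $\ell_u+4\Lambda\eta$. ∎

### 5.3 Deforming the template

**Lemma 8.** *For each cell one can compute an affine function $\ell_c(\omega)$, with $\ell_c(0)=\ell_c$, whose coefficients are rational in $\omega$ and Lipschitz near $0$. For a rod it is the label of the edge. If $\omega$ is small and satisfies (5), these functions form a function with $R$ convex pieces on $\Omega$, and its pieces are within $O(|\omega|)$ of the cells.*

*Proof of Lemma 8.* In the chart at $u$, the coordinate $\eta$ is a multiple of $n_u$. Replace it by the same multiple of $n_u(\omega)$, keeping $\xi$ and $\zeta$. This defines a chart $T_u(\omega)$. Let $\sigma_{u,e}(\omega)$ be the value of $\ell_e(\omega)-\ell_u(\omega)$ at $T_u(\omega)(0,1,0)$. Define the functions of the special cells by (6) with these data.

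Move the spine cells, the side cells and the rod vertices at $u$ by $T_u(\omega)T_u^{-1}$. The motion of the vertices of a rod extends affinely to each of its facets, since each facet is a triangle or lies in one foot. These motions agree wherever special cells meet. Move the vertices of the triangulation on the boundaries of special cells accordingly, and leave its other vertices fixed.

The resulting piecewise affine map is close to the identity in Lipschitz norm and fixes $\partial\Omega$. It is therefore a homeomorphism of $\Omega$. The facets of each special cell remain planar, so its image is again a convex polytope. The other cells remain tetrahedra.

At each moved vertex, use the value of the new function of one special cell containing it, selected in advance. Keep the values at vertices outside the special cells, and interpolate on the tetrahedra. This defines all $\ell_c(\omega)$ by rational formulas of bounded degree.

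If (5) holds, then $\ell_e(\omega)=\ell_u(\omega)+\sigma_{u,e}(\omega)\eta$ identically. The functions (6) then agree on common boundaries, and all pieces fit together continuously. ∎

### 5.4 Building the data set

**Theorem 2.** *Fix $d\ge3$. From a spherical system $\Phi$ and an integer $\rho\ge1$ written in binary, one can compute in polynomial time a $d$-dimensional data set $S$ in general position, a rational $\varepsilon>0$ and an integer $R$ with the following properties.*

1. *If $\Phi$ has a real solution, then some function with $R$ convex pieces has error at most $\varepsilon$.*
2. *If $f$ has $R$ convex pieces and error at most $\rho\varepsilon$, then $\Phi$ has a solution with coordinates in $\mathbb Q(f)$.*

*The numbers $N$ and $R$ do not depend on $\rho$.*

*Proof of Theorem 2.* First let $d=3$. Choose $\theta$ small enough for Lemmas 6 and 7, and take $X$ and $\varepsilon_0$ from Lemma 2. Let $M\ge1$ bound the constants of Lemmas 6 and 8, including evaluation on $\Omega$. Let it also bound the constants for recovering an affine function from its values at four points of $X$.

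Now choose $\delta$ small, with $M^3\rho\delta<1$. Put $\omega_0=(\delta,0,\dots,0)$ and $\varepsilon=M\delta^2$. Give each point $x\in X\cap K_c$ the value $\ell_c(\omega_0)(x)$.

If $s$ solves $\Phi$, then $\omega=(\delta,\delta^2s)$ solves (5), and $|\omega-\omega_0|=\delta^2$. Lemma 8 gives a function with $R$ convex pieces in which each data point stays in the piece of its cell. Its restriction to $D$ has error at most $M\delta^2=\varepsilon$.

Conversely, let $f$ have $R$ convex pieces and error at most $\rho\varepsilon$. On $X$ we have $|f-f_0|\le M\delta+\rho\varepsilon\le\varepsilon_0$. By Lemma 2, $f$ is $\theta$-close to $f_0$, and each piece contains four data points of its own cell. Hence $\|m_c-\ell_c(\omega_0)\|\le M\rho\varepsilon$. Lemmas 7 and 6 give a solution $(t',b')$ of (5) in $\mathbb Q(f)$ with
$$|t'-\delta|\le M^2\rho\varepsilon=M^3\rho\delta^2<\delta.$$
Thus $t'\ne0$, and $b'/t'^2$ solves $\Phi$.

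For $d>3$, replace each cell by its product with $[-1,1]^{d-3}$, and apply Lemma 2 in dimension $d$. The proof of the first property is unchanged. For the second, the same estimate on $m_c$ holds, using $d+1$ data points. The restriction of $f$ to $\mathbb R^3\times\{0\}$ is $O(\theta)$-close to the three-dimensional template, and we apply Lemmas 7 and 6 to this restriction. ∎

## 6 Consequences for MILP formulations

**Fact 3** (see [Sch86]). Feasibility of a MILP with rational coefficients is in NP. If such a MILP has an optimal solution, it has a rational one.

**Corollary 1.** *The problems $\mathrm{FIT}_d$ for $d\ge2$, $\mathrm{FIT}_2^{DC}$ and $\mathrm{FIT}_2^{\triangle}$ are ∃ℝ-complete. For $d\ge3$ and every fixed $k$, it is ∃ℝ-hard to approximate the infimum of the maximum error, or of the average error, over functions with $R$ convex pieces within a factor $2^{N^k}$. Unless $\mathrm{NP}=\exists\mathbb R$, none of these problems has a MILP formulation that can be built in polynomial time.*

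*Proof of Corollary 1.* Hardness follows from Lemma 1 and Theorems 1 and 2. For approximation, take $\rho=2N\cdot4^{N^k}$ and note that the average error lies between $1/N$ times the maximum error and the maximum error.

For membership, separate every two pieces by a hyperplane. Each piece is then the intersection of $D$ with at most $R-1$ half-spaces. A certificate lists these half-spaces and the affine functions. In the DC variant it lists at most $R$ affine functions for each of $f^+$ and $f^-$. In fixed dimension, a real RAM can compute the pieces, their volumes and their pairwise intersections in polynomial time. It can thus verify the partition, the continuity and the error, and Fact 2 applies.

The last claim follows from Fact 3. ∎

The next statement needs no complexity assumption and no bound on the size of the formulation.

**Corollary 2.** *Let $\alpha$ be a real algebraic number.*

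1. *There are a two-dimensional data set and a rational $\varepsilon>0$ such that every fit with error at most $\varepsilon$ and the fewest pieces has $\alpha\in\mathbb Q(f)$. This holds for all three counts of Definition 2.*
2. *For every $d\ge3$ and $\rho\ge1$, there are a data set in general position and an integer $R$ such that every function with $R$ convex pieces and $\alpha\notin\mathbb Q(f)$ has more than $\rho$ times the optimal error.*

*For irrational $\alpha$, no rational MILP of any size can yield such an optimal or $\rho$-approximate fit from each of its optimal solutions by rational operations.*

*Proof of Corollary 2.* Apply Theorems 1 and 2 to the system of Lemma 1. By Fact 3, such a MILP would yield a fit with $\mathbb Q(f)=\mathbb Q$. ∎

**Remark 1.** These results concern the number of convex pieces of $f$ itself. They do not conflict with the formulations of [KL21, PLP25], which measure other quantities.

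On the data of Theorem 1, a DC fit with only $R$ domains *containing data* exists whether or not $\Phi$ is solvable. Indeed, the data in $K_{ij}$ are fitted by $\ell_{ij}+c_{ij}$, where $c_{ij}$ is the hinge height of that cell. For large $\Lambda$, take
$$f^-=\max_{i,j}\Lambda\big(a_i(x)+a_j(y)\big),\qquad f^+=\max_{i,j}\Big(\Lambda\big(a_i(x)+a_j(y)\big)+\ell_{ij}+c_{ij}\Big).$$
At each data point of $K_{ij}$, both maxima are attained only by the index $(i,j)$. On these instances, the whole difficulty lies in eliminating the pieces that contain no data.

## 7 Conclusions

Exact MILP formulations of CPWL fitting with a budget of convex pieces do not extend beyond one dimension. In dimension two the problem encodes arbitrary polynomial systems. From dimension three on it does so for data in general position and with exponentially large slack in the error. No tightening of a rational formulation can remove this obstruction. A formulation must instead restrict the functions, change the quantity it counts, or allow additional pieces.

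Two questions remain open. Our reductions use the exact budget $R$, so they do not determine how well the number of pieces can be approximated. The two-dimensional construction also uses collinear points and the exact tolerance, and we do not know whether approximating the error is ∃ℝ-hard in the plane.
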